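# On the Sample Complexity of ReLU Networks with Linear Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear layers do not enlarge the set of functions that a network can express. Yet, under weight decay, placing them in front of a ReLU layer improves generalization on multi-index targets in experiments (Parkinson et al., 2025). Whether they lower the sample complexity, and by how much, has remained open. We answer this question for Gaussian inputs at every depth, up to logarithmic factors. Consider targets on $\mathbb R^d$ that depend on a fixed number $r$ of directions and have two-layer norm $V$, with $d\ge\log V$. At constant accuracy, the minimum-norm two-layer network needs $\tilde\Theta(dV^2)$ samples. With a fixed number $L\geq 2$ of linear layers before the ReLU, this becomes $\tilde\Theta(V^2+dV^{2/L})$. At depth $L\approx\frac{6}{r+3}\log V$ it becomes $\tilde\Theta(d+V^{2r/(r+3)})$, which no learning rule can improve. For $r\ge2$, it eventually grows exponentially with depth. The proofs turn the depth-dependent exponent of a known Schatten penalty into matching bounds on uniform convergence and on memorization.

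## 1 Introduction

An overparametrized network can fit its training data in many ways, and weight decay selects a fit with small weights. Which functions have small weights depends on the architecture. Two architectures that express the same functions may therefore need different amounts of data.

A basic instance is a shallow ReLU network preceded by linear layers. Parkinson et al. (2025) showed that weight decay then penalizes a Schatten quasi-norm of the product of these layers. This favors functions that vary along few directions, known as multi-index or low-rank functions. Their evidence that this bias improves generalization is experimental. To our knowledge, no previous result shows that linear layers lower the sample complexity, or says how many of them to use.

Several works come close to this question. For two-layer networks, norm-based bounds (Neyshabur et al., 2015; Bach, 2017) show that $O(dV^2)$ Gaussian samples suffice. Ardeshir et al. (2023) proved that minimum-norm two-layer interpolation is statistically suboptimal for parity. Parkinson et al. (2024) proved a separation in sample complexity between depths two and three, using a second *nonlinear* layer. Golowich et al. (2018) and Ledent et al. (2025) derived generalization upper bounds from approximate low rank, and Jacot (2023) observed that very deep networks can underestimate the rank of the target.

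The Schatten penalty is related to a result on feature learning. The Neural Feature Ansatz (NFA) of Radhakrishnan et al. (2024a) relates the first layer of a network to its average gradient outer product (AGOP). Tansley et al. (2025) showed that weight decay balances a stack of $L$ linear layers, and that the NFA then holds for the stack with exponent $1/L$. For balanced layers, the identity also appears in Radhakrishnan et al. (2024b). We read it as a constraint on a spectrum: weight decay bounds the trace of the $L$th root of the AGOP of the stack.

In this work, we determine the statistical capacity that this constraint leaves (Section 3). We then deduce the sample complexity of weight decay on rank-$r$ targets of norm $V$ (Section 4). For fixed $r$, large $V$ and small constant accuracy, the general formula has the following consequences. The first two rows assume $d\ge\log V$.

| Linear layers before the ReLU | Sample complexity, up to logarithms |
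|---|---|
| $L=1$ (the usual two-layer network) | $dV^2$ |
| fixed $L\ge2$ | $V^2+dV^{2/L}$ |
| $L=2+\lceil\frac{6}{r+3}\log V\rceil$ | $d+V^{2r/(r+3)}$, optimal among all learning rules |
| any $L$ | at least $V^{1/2}r^{(L-1)/4}$ |

These results concern the networks that the weight decay objective selects. We make no claim about the time an optimizer needs to find them.

**Notation:** We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and spectral norms. The singular values of a matrix $W$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and its rows are $w_m$. Logarithms are natural. The letters $C,c,n_0$ denote absolute positive constants that may change from line to line, and $C_r,c_r$ depend only on $r$. The symbol $\tilde\Theta$ hides factors polylogarithmic in $d$ and $V$.

## 2 Preliminaries

**Networks and their size.** For $L\geq1$, we consider networks of arbitrary finite widths,
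$$f_\theta(x)=a^\top[W_L\cdots W_1x+b]_++b_0,\qquad x\in\mathbb R^d .$$
Weight decay acts on $a,W_1,\dots,W_L$ and not on the biases. We normalize the penalty so that it scales like the function:
$$S(\theta)=\Big(\frac{|a|^2+\sum_{l=1}^L\|W_l\|_F^2}{L+1}\Big)^{(L+1)/2},\qquad \mathcal F_L(B)=\{f_\theta:S(\theta)\le B\}.$$
We call $S(\theta)$ the *size* of $\theta$. With $W=W_L\cdots W_1$, the AGOP of the linear part $x\mapsto Wx+b$ is $W^\top W$.

**Low-rank functions.** The *weight* of a two-layer network $a^\top[Wx+b]_++b_0$ is $\sum_m|a_m||w_m|$, and its *rank* is the rank of $W$. By rescaling neurons, $\mathcal F_1(V)$ consists of the networks of weight at most $V$.

**Definition 2.1.** For $r\le d$, the class $\mathcal G_r(V)$ consists of the two-layer networks of weight at most $V$ and rank at most $r$.

**Learning with weight decay.** We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\mathcal N(0,I_d)$. With $\psi(t)=\min(|t|,1)$, the risk and the empirical risk are
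$$\mathcal L(f)=\mathbb E\,\psi(f(x)-y),\qquad \hat{\mathcal L}(f)=\frac1n\sum_{i=1}^n\psi(f(x_i)-y_i).$$

**Definition 2.2.** Let $S_{\min}$ be the infimum of $S(\theta)$ over the networks with $L$ linear layers that interpolate the sample. A *weight decay solution* is any $\theta$ with $S(\theta)\le2S_{\min}$.

This includes minimum-norm interpolants. It also includes, for every $\lambda>0$, every global minimizer of the mean squared error plus $\lambda(|a|^2+\sum_l\|W_l\|_F^2)$, because the penalty of such a minimizer cannot exceed that of an interpolant.

## 3 The capacity of networks with linear layers

We first express the size through the AGOP. The resulting formula is known (Dai et al., 2021; Parkinson et al., 2025). We derive it from the balancedness argument of Tansley et al. (2025).

**Lemma 3.1.** Let $B>0$. A function belongs to $\mathcal F_L(B)$ if and only if it can be written as $a^\top[Wx+b]_++b_0$ with
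$$|a|\le1,\qquad \operatorname{Tr}\,(W^\top W)^{1/L}=\sum_i\sigma_i^{2/L}\le B^{2/L}.\tag{3.1}$$

*Proof.* Given $\theta$ with $S(\theta)\le B$, minimize $\sum_l\|W_l\|_F^2$ over the factorizations of $W=W_L\cdots W_1$ with the same widths. The product is unchanged by $(W_l,W_{l+1})\mapsto(e^{tH}W_l,W_{l+1}e^{-tH})$. Differentiating at $t=0$, for all symmetric $H$, shows that a minimizer is balanced:
$$W_lW_l^\top=W_{l+1}^\top W_{l+1}.$$
Hence $W_l^\top(W_{l+1}^\top W_{l+1})^kW_l=(W_l^\top W_l)^{k+1}$ for all $k$. Telescoping gives the NFA, $W_1^\top W_1=(W^\top W)^{1/L}$.

All layers of the minimizer therefore have squared norm $\tau=\operatorname{Tr}(W^\top W)^{1/L}$. The AM–GM inequality gives $|a|\tau^{L/2}\le S(\theta)$. If $a\ne0$, replacing $(a,W,b)$ by $(a/|a|,|a|W,|a|b)$ yields (3.1). If $a=0$, take $W=0$.

Conversely, suppose (3.1) holds. The singular value decomposition factors $W$ into $L$ matrices of squared norm at most $B^{2/L}$. Multiply each by $\beta=B^{-1/(L(L+1))}$, multiply $b$ by $\beta^L$, and divide $a$ by $\beta^{L}$. The function is unchanged, and all $L+1$ squared norms are at most $B^{2/(L+1)}$. ∎

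Depth enters our proofs only through Lemma 3.1 and the following consequences.

**Corollary 3.1.** If (3.1) holds, then $\|W\|_F\le B$ and, for every $j\geq1$,
$$\sum_{i>j}\sigma_i^2\le B^2j^{1-L},\qquad \prod_{i\le j}\sigma_i^2\le(B^2j^{-L})^j.\tag{3.2}$$
Moreover,
$$\mathcal G_j(V)\subseteq\mathcal F_L\big(Vj^{(L-1)/2}\big).\tag{3.3}$$

*Proof.* We have $\sum_i\sigma_i^2\le(\sum_i\sigma_i^{2/L})^L\le B^2$. For $i>j$ we have $\sigma_i^{2/L}\le B^{2/L}/j$, so $\sum_{i>j}\sigma_i^2\le(B^{2/L}/j)^{L-1}B^{2/L}$. The product bound is the AM–GM inequality.

For (3.3), rescale the neurons so that $|a|\le1$ and $\|W\|_F\le V$. Hölder's inequality gives $\sum_{i\le j}\sigma_i^{2/L}\le j^{1-1/L}V^{2/L}$. ∎

For $B\ge1$, define
$$N(d,L,B)=\underbrace{d\,\min\{d,B^{2/L}\}}_{N_1}+\underbrace{\max_{1\le j\le d}\big(B^2j^{2-L}\big)^{j/(j+3)}}_{N_2}.\tag{3.4}$$
The term $N_1$ counts the parameters of the leading eigenvectors of the AGOP. The term $N_2$ measures what the ReLU layer can do once these are fixed, with $j$ the number of directions it uses. The exponent $2j/(j+3)$ on $B$ is the metric entropy exponent of two-layer networks in fixed dimension $j$ (Siegel and Xu, 2024). Since every exponent of $B$ in (3.4) is at most $2$,
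$$N(d,L,tB)\le t^2N(d,L,B)\qquad(t\ge1).\tag{3.5}$$

**Theorem 3.1 (Uniform convergence).** Let $d,L,B\ge1$ and $n\ge2$. For any distribution of $(x,y)$ with $x\sim\mathcal N(0,I_d)$, with probability at least $1-1/n$,
$$\sup_{f\in\mathcal F_L(B)}|\mathcal L(f)-\hat{\mathcal L}(f)|\le C\log^5n\,\sqrt{\frac{N(d,L,B)}n}.$$

The proof is in Appendix A.1.

**Remark:** The usual contraction to the Rademacher complexity of the function class cannot detect depth. Indeed, $\mathcal F_L(B)$ contains every single neuron of weight $B$ and is contained in $\mathcal F_1(B)$, so its convex hull does not depend on $L$. Our proof fixes the leading eigenvectors of the AGOP before it uses convexity.

### 3.1 A matching lower bound

Slightly below the sample size $N(d,L,B)$, the same class fits arbitrary labels.

**Theorem 3.2 (Memorization).** Let $d,L,B\ge1$ and $N=N(d,L,B)$. Suppose that $n\le N/\log^C(10N)$. With probability at least $9/10$ over the inputs, every $y\in[-1,1]^n$ is interpolated exactly by a function in $\mathcal F_L(B)$.

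The proof is in Appendix A.2. The constants in both theorems are independent of $L$, so the depth may grow with $d$ and $B$.

## 4 Learning low-rank functions

Now let $y=f^*(x)$ with $f^*\in\mathcal G_r(V)$ and $V\ge1$. By (3.3), $f^*\in\mathcal F_L(B)$ for $B=Vr^{(L-1)/2}$. Write $n_L=N(d,L,B)$, that is,
$$n_L=d\,\min\{d,\;r^{1-1/L}V^{2/L}\}+\max_{1\le j\le d}\Big(rV^2\,(r/j)^{L-2}\Big)^{j/(j+3)}.\tag{4.1}$$

A failure of uniform convergence does not by itself show that weight decay fails. We also need a target that is more expensive to approximate than its sample is to memorize.

**Lemma 4.1.** Let $V\ge10^6r^3$. There is $f^*\in\mathcal G_r(V)$ with $|f^*|\le1$ such that the following holds for every $L$ and $B'>0$. If $f\in\mathcal F_L(B')$ and $\mathcal L(f)\le1/(100r)$, then
$$B'\ge\frac{Vr^{(L-1)/2}}{1600\,r^{3/2}}.$$

*Proof.* Let $M=\lfloor\sqrt{V/20}\rfloor$, so that $M^2\ge V/80$. Let $g$ be the piecewise linear function with $g(k/M)=(-1)^k$ for integers $|k|\le M+1$, constant beyond these nodes. Its weight is at most $4M(2M+3)\le V$. Set
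$$f^*(x)=\frac1r\sum_{l\le r}g(e_l^\top x).$$

Write $f$ as in (3.1), and fix a unit vector $v\in\operatorname{span}(e_1,\dots,e_r)$. Choose $l$ with $|v_l|\ge r^{-1/2}$ and put $h=1/(M|v_l|)$. Then $h\le\sqrt r/M\le1/(100r)$. Let
$$\Delta F(x)=F(x+hv)-2F(x)+F(x-hv).$$

On $[-1,1]$ we have $g(t\pm1/M)=-g(t)$. So when $t=e_l^\top x\in[-1,1]$, we have $\Delta f^*=A-4g(t)/r$, where $A$ depends only on the other coordinates. The sets $\{t\in[-1,1]:g(t)\ge1/2\}$ and $\{t\in[-1,1]:g(t)\le-1/2\}$ each have length $1/2$, and hence Gaussian measure at least $1/10$. On one of them, $|\Delta f^*|\ge2/r$. Thus $\mathbb E\psi(\Delta f^*)\ge1/(10r)$.

Along any line in direction $v$, the second difference of $[w^\top x+b]_+$ is nonnegative and has integral $h^2|w^\top v|$. Since the Gaussian density is at most $1$,
$$\mathbb E|\Delta f|\le h^2\sum_m|a_m||w_m^\top v|\le h^2|Wv|.$$

The function $\psi$ is subadditive, and a shift by $\pm hv$ changes the law of $x$ by at most $h/2$ in total variation. Therefore
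$$\frac1{10r}\le\mathbb E\psi(\Delta f^*)\le h^2|Wv|+4\mathcal L(f)+h.$$
This gives $|Wv|\ge M^2/(20r^2)$. As $v$ was arbitrary in an $r$-dimensional space, $\sigma_r\ge V/(1600r^2)$. Finally, (3.1) gives $B'\ge r^{L/2}\sigma_r$. ∎

**Theorem 4.1 (Sample complexity at every depth).** Let $1\le r\le d$, $L\geq1$ and $V\ge1$.

1. For every $f^*\in\mathcal G_r(V)$ and $n\ge2$, with probability at least $1-1/n$, every weight decay solution satisfies
$$\mathcal L(f_\theta)\le\hat{\mathcal L}(f_\theta)+C\log^5n\,\sqrt{n_L/n}.$$
For interpolating solutions, the first term is zero.
2. Suppose $V\ge10^6r^3$. There is $f^*\in\mathcal G_r(V)$, independent of $L$, such that if $n\le n_L/(r^3\log^C(10n_L))$, then with probability at least $9/10$ every weight decay solution has $\mathcal L(f_\theta)>1/(100r)$.

*Proof.* Let $B=Vr^{(L-1)/2}$. By (3.3), $S_{\min}\le B$. Part 1 follows from Theorem 3.1 for $\mathcal F_L(2B)$ and from (3.5).

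For part 2, take the target of Lemma 4.1 and let $B_0=B/(4000r^{3/2})\ge1$. By (3.5), $N(d,L,B_0)\ge cn_L/r^3$. Theorem 3.2 then gives $S_{\min}\le B_0$ with probability at least $9/10$. In that case every weight decay solution lies in $\mathcal F_L(2B_0)$. Since $2B_0<B/(1600r^{3/2})$, Lemma 4.1 gives the claim. ∎

For fixed $r$ and any fixed accuracy below $1/(100r)$, the sample complexity is therefore $n_L$ up to logarithmic factors. The lower bound holds simultaneously for all weight decay parameters, so tuning $\lambda$ cannot avoid it.

### 4.1 The effect of depth

**Corollary 4.1.** Let $V\ge e$ and $L^*=2+\lceil\frac6{r+3}\log V\rceil$.

1. If $r$ and $L$ are fixed and $d\ge\log V$, then $n_L=\tilde\Theta(V^2+dV^{2/L})$.
2. For every $d\ge r$, we have $n_{L^*}\le C_r\,(d+V^{2r/(r+3)})$. If $r=1$, the same bound holds for all $L\ge L^*$.
3. For every $L$, we have $n_L\ge V^{1/2}r^{(L-1)/4}$.

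*Proof.* (1) For $L=1$, the maximum in (4.1) is $(dV^2)^{d/(d+3)}$. This is of order $dV^2$ when $d\ge\log V$, and the first term is no larger than $dV^2$.

For $L\ge2$, the maximum is at most $r^{L-1}V^2$. Taking $j=\lceil\log V\rceil$ shows that it is at least $e^{-6}V^2j^{2-L}$. The first term is of order $dV^{2/L}$ unless $d<V^{2/L}$, and in that case $dV^{2/L}\le V^2$.

(2) The first term of (4.1) is at most $re^{(r+3)/3}d$. For the second, the inequality $\log(j/r)\ge1-r/j$ gives
$$rV^2(r/j)^{L^*-2}\le r^2\,V^{2-\frac6{r+3}\log(j/r)}\le r^2\,V^{\frac{2r}{r+3}\cdot\frac{j+3}j}.$$
Each term of the maximum is therefore at most $r^2V^{2r/(r+3)}$. For $r=1$, (4.1) is nonincreasing in $L$.

(3) Take $j=1$. ∎

The index $j$ explains the optimal depth. With too few layers, the network can memorize the sample cheaply by using more than $r$ directions. With too many, it can do so by using fewer than $r$. At depth $L^*$, the choice $j=r$ attains the maximum up to a factor depending only on $r$. No other method does better, as we prove in Appendix A.3.

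**Theorem 4.2 (Optimality).** For each $r$ there is $c_r>0$ with the following property. If $d\geq r$, $V\ge1/c_r$ and $n\le c_r(d+V^{2r/(r+3)})$, then every learning rule $\hat f$ satisfies
$$\sup_{f^*\in\mathcal G_r(V)}\mathbb E\,\mathcal L(\hat f)\ge c_r.$$

**Example 1.** Take single-index targets with $V=d^2$. The two-layer network needs $\tilde\Theta(d^5)$ samples, and any fixed $L\ge2$ needs $\tilde\Theta(d^4)$. With $L\ge2+\lceil3\log d\rceil$, the sample complexity is $\tilde\Theta(d)$. All of these architectures express the same functions.

## 5 Conclusion

We have determined how linear layers change the sample complexity of weight decay on Gaussian multi-index models. A fixed number of them replaces $dV^2$ by $V^2+dV^{2/L}$. A suitable logarithmic number is optimal among all learning rules, and for rank at least two, many more than that are harmful. Our bounds are sharp in $d$, $V$ and $L$ up to logarithms, at fixed rank and constant accuracy. The sharp dependence on the accuracy, other input distributions, and conditions under which gradient methods reach these solutions remain open.

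## Appendix A Omitted Proofs

### A.1 Proof of Theorem 3.1

Let $\epsilon_i$ be independent random signs, and write
$$\mathfrak R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\epsilon_ig(x_i,y_i).$$
We use symmetrization, contraction, the bounded differences inequality, and two standard maximal inequalities (Boucheron et al., 2013).

- For $M$ vectors $v\in\mathbb R^n$ of norm at most $\rho$, we have $\mathbb E\max_v\sum_i\epsilon_iv_i\le\rho\sqrt{2\log M}$.
- For a class of $M$ functions with $\mathbb Eg^2\le v$ and $|g|\le\beta$,
$$\mathfrak R(\mathcal G\cup-\mathcal G)\le C\sqrt{v\log(2M)/n}+C\beta\log(2M)/n.\tag{A.1}$$

We first prove two lemmas. One handles the small eigenvalues of the AGOP and the other handles the large ones. Splitting a spectrum into a parametric part and a norm-bounded part is also an idea of Ledent et al. (2025).

**Lemma A.1.** Let $P\preceq P'$ be fixed orthogonal projections, with $\operatorname{rank}P'=j\le n$. Consider the functions $x\mapsto f(P'x)-f(Px)$, where $f=a^\top[Wx+b]_++b_0$, $|a|\le1$ and $\|W(I-P)\|_F\le\tau$. This class satisfies $\mathfrak R\le C\tau\sqrt{j\log n/n}$.

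*Proof.* Put $z=P'x$ and $u_m=(P'-P)w_m$. Then $\sum_m|a_m||u_m|\le\tau$, and
$$f(P'x)-f(Px)=\sum_ma_m\,(u_m^\top z)\int_0^1\mathbf 1\{(Pw_m+tu_m)^\top z+b_m>0\}\,dt.$$
Hence
$$n\mathfrak R\le\tau\,\mathbb E\sup_{H,\,|u|=1}\sum_i\epsilon_i\mathbf 1_H(z_i)\,u^\top z_i,$$
where $H$ ranges over halfspaces in the range of $P'$.

Given the sample, halfspaces cut out at most $(n+1)^{j+1}$ subsets. At the cost of a factor $2$, we may restrict $u$ to a $1/2$-net of size at most $5^j$. Each vector $(\mathbf 1_H(z_i)u^\top z_i)_i$ has norm at most $\|Z\|_2$, where $Z$ has rows $z_i$. Since $\mathbb E\|Z\|_2\le\sqrt n+\sqrt j\le2\sqrt n$, the first maximal inequality gives the claim. ∎

For the second lemma, let $n\ge n_0$, $k\le\lceil\log n\rceil$ and $R=3\sqrt{\log n}$. Given positive integers $p_1,\dots,p_k\le n$, divide the $l$th side of the cube $[-R,R]^k$ into $p_l$ equal intervals. Let $\Pi$ act on each resulting box as the Lebesgue $L^2$ projection onto affine functions. Define $Eg=g-\Pi g$ on the cube and $Eg=0$ outside it.

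**Lemma A.2.** Consider the networks $g(z)=a^\top[Wz+b]_++b_0$ on $\mathbb R^k$ with $|a|\le1$ and $|We_l|^2\le16Np_l^3$ for all $l\le k$. For $z\sim\mathcal N(0,I_k)$, the class of functions $Eg$ satisfies $\mathfrak R\le C\log^5n\sqrt{N/n}$.

*Proof.* Let $\nu(w)^2=\sum_lw_l^2/p_l^3$ for $w\in\mathbb R^k$. By Cauchy–Schwarz, the rows of $W$ satisfy $\sum_m|a_m|\nu(w_m)\le4\sqrt{kN}$. By linearity and homogeneity, it suffices to prove $\mathfrak R\le C\log^{9/2}n/\sqrt n$ for the functions $\pm\eta_{w,b}$, where
$$\eta_{w,b}=E[w^\top z+b]_+,\qquad\nu(w)=1.$$

In coordinates $t\in[-1,1]^k$ on a box, $\Pi g=\langle g\rangle+3\sum_l\langle gt_l\rangle t_l$, where $\langle\cdot\rangle$ is the average over the box. So $|Eg|\le4k\sup|g|$ on each box.

The function $\eta_{w,b}$ vanishes on boxes that do not meet the hyperplane $w^\top z+b=0$. On the other boxes,
$$|w^\top z+b|\le\delta:=2R\sum_l|w_l|/p_l .$$
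Thus $|\eta_{w,b}|\le4k\delta$, and $\eta_{w,b}$ is supported on a slab of Gaussian measure at most $\delta/|w|$.

Hölder's inequality gives $\delta^3\le8R^3k^2\sum_l|w_l|^3/p_l^3\le8R^3k^2|w|$. Also $|w_l|\le p_l^{3/2}$, so $\delta\le 2Rk\sqrt n$. Therefore
$$\mathbb E\,\eta_{w,b}^2\le Ck^4R^3,\qquad|\eta_{w,b}|\le Ck^2R\sqrt n .$$

The map $(w,b)\mapsto\eta_{w,b}$ is $Ck^{3/2}R$-Lipschitz in the supremum norm, and it vanishes when $|b|>R\sum_l|w_l|$. The family therefore contains a $1/n$-net of size at most $n^{Ck}$. Applying (A.1) to this net gives the required bound. ∎

*Proof of Theorem 3.1.* Write $N=N(d,L,B)$. We may assume $n\ge\max(N,n_0)$, as the bound is otherwise trivial. Then $d\le n$, and the term $j=1$ of (3.4) gives $B\le n^2$. Set
$$K=\min\{d,\lceil B^{2/L}\rceil\},\qquad k=\min\{K,\lceil\log n\rceil\},$$
so that $dK\le2N$.

*Step 1: fixing the leading eigenvectors.* Write $f\in\mathcal F_L(B)$ as in (3.1). For $l\le k$, let
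$$p_l=\max\{1,\lfloor(\sigma_l^2/N)^{1/3}\rfloor\},$$
so that $\sigma_l^2\le8Np_l^3$. Let $j$ be the number of $l\le k$ with $\sigma_l^2\ge N$. By (3.2) and (3.4), $\prod_{l\le j}\sigma_l^2\le N^{j+3}$. Hence
$$\prod_{l\le k}p_l\le N.\tag{A.2}$$

Fix a set of at most $(1+2n^4)^{dK}$ orthonormal $K$-frames that approximates every orthonormal $K$-frame within $n^{-4}$, vector by vector. Choose from it a frame $Q=(q_1,\dots,q_K)$ close to the leading right singular vectors of $W$. Let $P_j$ project onto the span of $q_1,\dots,q_j$. Then (3.2) and $B\le n^2$ give
$$\|W\|_F\le B,\qquad|Wq_l|^2\le16Np_l^3\ \ (l\le k),\qquad\|W(I-P_j)\|_F\le Bj^{(1-L)/2}+1\ \ (j\le K).\tag{A.3}$$

Let $\mathcal F_{Q,p}$ be the class of networks with $|a|\le1$ that satisfy (A.3). We have covered $\mathcal F_L(B)$ by at most $\exp(CN\log n)$ such classes, each satisfying (A.2). By symmetrization, bounded differences and a union bound, it suffices to show that, for each fixed $(Q,p)$,
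$$\mathfrak R\big(\{\psi(f(x)-y):f\in\mathcal F_{Q,p}\}\big)\le C\log^5n\sqrt{N/n}.\tag{A.4}$$

*Step 2: the small eigenvalues.* Write $f_j(x)=f(P_jx)$. Decompose $f-f_k$ into increments $f_{\min(2j,K)}-f_j$, for $j=k,2k,4k,\dots$ below $K$, and a last increment $f-f_K$.

An increment of the first kind has $j\ge\log n$. So (3.4) gives $B^2j^{2-L}\le N^{1+3/j}\le e^3N$, and
$$(Bj^{(1-L)/2}+1)^2\cdot2j\le CN.$$
The last increment vanishes if $K=d$. Otherwise $K\ge B^{2/L}$, so $B^2K^{1-L}\le K$ and
$$(BK^{(1-L)/2}+1)^2\,d\le CN.$$
There are at most $C\log n$ increments. By Lemma A.1, the class of functions $f-f_k$ has $\mathfrak R\le C\log^{3/2}n\sqrt{N/n}$.

*Step 3: the large eigenvalues.* View $f_k$ as a function of $z=(q_l^\top x)_{l\le k}$, which is a standard Gaussian vector. By Step 2 and Lemma A.2, the class
$$\mathcal G=\{f-f_k+Ef_k:f\in\mathcal F_{Q,p}\}$$
satisfies $\mathfrak R(\mathcal G)\le C\log^5n\sqrt{N/n}$. Whenever $z$ lies in the cube, $f=\Pi f_k+g$ with $g\in\mathcal G$.

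With probability at least $1-1/n$, all $z_i$ lie in the cube and all $|x_i|\le n$. The complementary event contributes at most $1/n$ to (A.4), so fix such a sample. Since $f$ is $B$-Lipschitz, $|f(x_i)-f(0)|\le n^3$.

If $f(0)$ is farther than $n^3+1$ from every label, all $n$ losses equal $1$. Otherwise, for some $i$, the piecewise affine function $\Pi f_k-y_i$ has coefficients at most $n^5$ in the box coordinates. By (A.2), it has at most $(k+1)N$ coefficients. Hence $\Pi f_k$ is uniformly within $1/n$ of a member of a finite set $\mathcal H$, depending only on the sample, with $\log|\mathcal H|\le CkN\log n$.

For $h\in\mathcal H$, let
$$T_h=\sup_{g\in\mathcal G}\frac1n\sum_i\epsilon_i\,\psi\big(h(z_i)+g(x_i)-y_i\big).$$
By contraction, $\mathbb E_\epsilon T_h\le\mathbb E_\epsilon\sup_{g\in\mathcal G}\frac1n\sum_i\epsilon_ig(x_i)$. By bounded differences, $T_h-\mathbb E_\epsilon T_h$ is sub-Gaussian with variance proxy $1/n$. Taking the maximum over $h$ and over the all-ones loss vector therefore adds at most $C\sqrt{kN\log n/n}$. Averaging over the sample proves (A.4). ∎

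### A.2 Proof of Theorem 3.2

We build interpolants as integrals
$$b_0+\int[w^\top x+b]_+\,d\mu(w,b)$$
over unit vectors $w$ in a subspace. On a finite sample, such an integral agrees with a finite network whose directions lie in the same subspace and whose weight is at most the total variation $\|\mu\|$. Indeed, after changing $b_0$ we may assume $|b|\le\max_i|x_i|$. The vectors $\pm([w^\top x_i+b]_+)_i$ then form a compact set, whose convex hull is closed.

We use Taylor's formula in the form
$$g(t)=g(-T)+g'(-T)[t+T]_++\int_{-T}^Tg''(b)[t-b]_+\,db\qquad(|t|\le T).\tag{A.5}$$
The next lemma is a version of the Radon representation of Ongie et al. (2020), with polynomial dependence on the dimension.

**Lemma A.3.** Let $u\sim\mathcal N(0,I_j)$ and $R\ge1$. Let $F$ be complex-valued, with
$$\mathcal E(F):=\mathbb E\int_1^\infty|F(u,s)|^2s^4\,ds<\infty.$$
Then, for $|z|\le R$,
$$\operatorname{Re}\,\mathbb E\int_1^\infty F(u,s)e^{\mathrm isu^\top z}\,ds=b_0+\int[w^\top z+b]_+\,d\mu(w,b).$$
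Here $\mu$ is a signed measure on $\{|w|=1,\ |b|\le R\}$, the pair $(b_0,\mu)$ is real-linear in $F$, and $\|\mu\|^2\le Cj^{3/2}R\,\mathcal E(F)$.

*Proof.* Let $g_u(t)=\operatorname{Re}\int_1^\infty F(u,s)e^{\mathrm ist}ds$ and $\gamma(u)^2=\int_1^\infty|F(u,s)|^2s^4ds$. Cauchy–Schwarz gives $|g_u|,|g_u'|\le\gamma(u)$. Plancherel's theorem gives $\|g_u''\|_{L^2}\le\sqrt{2\pi}\,\gamma(u)$.

Apply (A.5) with $t=u^\top z$ and $T=R|u|$. This represents $g_u(u^\top z)$ with total variation at most $|u|(1+\sqrt{4\pi R|u|})\gamma(u)$. Take expectations and apply Cauchy–Schwarz. ∎

**Lemma A.4 (Memorization in low dimension).** Let $n\ge n_0$, and let $z_1,\dots,z_n\sim\mathcal N(0,I_j)$ be independent. With probability at least $9/10$, every $y\in[-1,1]^n$ is interpolated by a two-layer network of squared weight at most $Cj^2n^{1+3/j}\log^4n$.

*Proof.* Let $\rho_i\le\rho_i'$ be the distances from $z_i$ to its nearest and second nearest neighbors, each capped at $1$.

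*The spacings.* Every ball of radius $t$ has Gaussian measure at most $t^j$. With probability at least $1-2/n$, all $\rho_i\ge n^{-3}$ and all $|z_i|\le R:=\sqrt j+2\sqrt{\log n}$. Put $\rho=n^{-1/j}$ and, for $k\neq i$,
$$U_{ik}=|z_i-z_k|^{-1}\,\mathbf 1\{n^{-3}\le|z_i-z_k|\le\rho\}.$$
Summing over dyadic shells gives
$$\mathbb E[U_{ik}^q\mid z_i]\le C\rho^{-q}n^{-1}\log n\qquad(1\le q\le\min(j,2)).$$
On the event above, $\rho_i^{-1}\le\rho^{-1}+\sum_kU_{ik}$ and
$$\frac1{\rho_i^2\rho_i'}\le\rho^{-3}+\rho^{-1}\sum_kU_{ik}^2+\sum_{k\ne k'}U_{ik}^2U_{ik'}.$$
The $U_{ik}$ are independent given $z_i$. By Markov's inequality, with probability at least $9/10$ that event holds together with
$$\sum_i\frac1{\rho_i}\le Cn^2\log n\quad\text{if }j=1,\qquad\sum_i\frac1{\rho_i^2\rho_i'}\le Cn^{1+3/j}\log^2n\quad\text{if }j\ge2.\tag{A.6}$$
For $j=1$, the piecewise linear interpolant has weight at most $4\sum_i\rho_i^{-1}$, which proves the claim. Assume now that $j\ge2$.

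*A kernel matrix.* Let
$$(G_s)_{ik}=e^{-s^2|z_i-z_k|^2/2},\qquad G=\int_1^\infty s^{-4}G_s\,ds,\qquad A=\sqrt{22\log n}.$$
For each $s$, join $i$ and $k$ when $s|z_i-z_k|\le A$. The entries of $G_s$ between different connected components form a matrix of spectral norm at most $n^{-10}$. The diagonal blocks are positive semidefinite.

If $s\rho_i'>2A$, the component of $i$ has at most two points. The least eigenvalue of its block is then at least
$$1-e^{-s^2\rho_i^2/2}\ge\tfrac12(\rho_i/\rho_i')^2.$$
Therefore
$$G_s\succeq\operatorname{diag}\Big(\tfrac12(\rho_i/\rho_i')^2\,\mathbf 1\{s\rho_i'>2A\}\Big)-n^{-10}I.$$
Integrating, and using $\rho_i^2\rho_i'\ge n^{-9}$ to absorb the last term, gives
$$G\succeq\operatorname{diag}\big(\rho_i^2\rho_i'/(96A^3)\big).$$

*The interpolant.* Let $\alpha=G^{-1}y$ and $F(u,s)=s^{-4}\sum_i\alpha_ie^{-\mathrm isu^\top z_i}$. The function in Lemma A.3 takes the values $G\alpha=y$ on the sample. Moreover,
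$$\mathcal E(F)=\alpha^\top G\alpha=y^\top G^{-1}y\le96A^3\sum_i\frac1{\rho_i^2\rho_i'}.$$
Lemma A.3 and (A.6) complete the proof. ∎

In high dimension we need small weight and small rank at the same time. The construction below draws on the one-step memorization of Daniely (2020) and on the iterative fitting of residuals by Bubeck et al. (2020).

**Lemma A.5 (Memorization in high dimension).** Let $n\ge n_0$ and $d\ge C_0\log^3n$, where $C_0$ is a large absolute constant. Put $\kappa=C(n/d)\log^6n$. With probability at least $9/10$, every $y\in[-1,1]^n$ is interpolated by a two-layer network of squared weight at most $\kappa$ and rank at most $\max(1,\kappa)$.

*Proof.* Let $X$ have rows $x_i$. If $n\le d/100$, then $\sigma_n(X)\ge\sqrt d/2$ with probability at least $9/10$. In that case $Xw=y$ has a solution with $|w|^2\le4n/d$, and one neuron with a large bias realizes it on the sample.

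Assume $n>d/100$. By standard Gaussian estimates, the following hold with probability at least $9/10$:

- $d/2\le|x_i|^2\le2d$ for all $i$;
- $|x_i^\top x_k|\le C\sqrt{d\log n}$ for all $i\ne k$;
- $\|X\|_2^2\le Cn$;
- the first coordinates of the $x_i$ are $n^{-3}$-separated.

Fix such a sample. Let $q=\lceil3\log n\rceil$. By Gershgorin's theorem, the Gram matrix of any set of at most $2q$ sample points is at least $(d/4)I$. So every nonzero integer combination $\xi$ of at most $2q$ points has $|\xi|^2\ge d/4$. Let $s^2=8q\log n$ and $w\sim\mathcal N(0,s^2I_d/d)$. For such $\xi$,
$$0\le\mathbb Ee^{\mathrm iw^\top\xi}\le n^{-q}.\tag{A.7}$$

*A tail bound.* For $\gamma\in\mathbb R^n$, let $Y=\sum_k\gamma_ke^{-\mathrm iw^\top x_k}$, and expand $\mathbb E\,Y^q\bar Y^q$. The terms whose two multisets of indices agree contribute at most $q!\,|\gamma|^{2q}$. By (A.7), the others contribute at most $n^{-q}(\sum_k|\gamma_k|)^{2q}\le|\gamma|^{2q}$. Markov's inequality gives
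$$\mathbb P\big(|Y|>e\sqrt q\,|\gamma|\big)\le2e^{-2q}\le2n^{-6}.\tag{A.8}$$

*One random feature.* Given $y\in[-1,1]^n$, define
$$v=\sum_ky_ke^{-\mathrm iw^\top x_k}\frac{x_k}{|x_k|^2}\in\mathbb C^d,\qquad H_w(x)=\operatorname{Re}\big[(v^\top x)\,e^{\mathrm iw^\top x}\big].$$
We always have $|H_w(x_i)|\le2n$. By (A.7), $|\mathbb EH_w(x_i)-y_i|\le2n^{1-q}$.

Each $v^\top x_i$ is a sum of the form $Y$, with $|\gamma|^2\le4\|X\|_2^2|x_i|^2/d^2\le Cn/d$. Each coordinate of $v$ is also of this form, and the corresponding values of $|\gamma|^2$ sum to at most $2n/d$. Put $T=C\sqrt{qn/d}$. By (A.8) and Gaussian tail bounds, the event
$$\Omega=\Big\{|v|\le T,\quad\max_i|v^\top x_i|\le T,\quad|w|\le2s,\quad\max_i|w^\top x_i|\le5s\sqrt{\log n}\Big\}$$
has probability at least $1-n^{-4}$. Hence $\mathbf 1_\Omega H_w(x_i)$ is bounded by $T$, and its mean is within $1/4$ of $y_i$.

*Its weight and rank.* Extend $t\mapsto t$ from $[-1,1]$ to a smooth, odd, $2\pi$-periodic function. This gives $t=\sum_{m\ge1}\beta_m\sin(mt)$ on $[-1,1]$, with $\sum_mm^2|\beta_m|\le C$.

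On $\Omega$, apply this expansion to $t=u^\top x_i$, for $u=\operatorname{Re}v/T$ and for $u=\operatorname{Im}v/T$. The product-to-sum formulas express $H_w$ on the sample as a series of sines and cosines of $(mu\pm w)^\top x$, with coefficients at most $T|\beta_m|$. By (A.5), each of these ridge functions has weight at most $C(m+s)(m+s\sqrt{\log n})$ on the sample. So $H_w$ agrees on the sample with a network of weight at most
$$CTs^2\sqrt{\log n}\le C\sqrt{n/d}\,\log^3n.$$
Its directions lie in $\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v,w)$, so its rank is at most $3$.

*Averaging and iterating.* By Hoeffding's inequality, some average of $\lceil CT^2\log n\rceil$ independent copies of $\mathbf 1_\Omega H_w$ is within $1/2$ of every label. This average obeys the same weight bound and has rank at most $C(n/d)\log^2n$.

Apply the construction repeatedly to the rescaled residual, for $\lceil5\log_2n\rceil$ rounds. The weights form a geometric series, the ranks add, and the final residual is at most $n^{-5}$. Interpolate this residual by a piecewise linear function of the first coordinate. That adds at most $1$ to the rank and at most $4/n$ to the weight. ∎

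*Proof of Theorem 3.2.* Let $\Lambda=\log(10N)\ge2$. A subset of an interpolable sample is interpolable, and powers of $\Lambda$ absorb constants. It therefore suffices to treat $n\ge n_0$ with $n\le N_1/\Lambda^{C_1}$ or $n\le N_2/\Lambda^{C_1}$, for a large absolute constant $C_1$. Note that $\log n\le\Lambda$.

Suppose first that $n\le N_1/\Lambda^{C_1}$. Then $d^2\ge\Lambda^{C_1}$, so Lemma A.5 applies, with $\kappa\le B^{2/L}$. By (3.3), the interpolant has squared size at most $\max(1,\kappa)^L\le B^2$.

Suppose next that $n\le N_2/\Lambda^{C_1}$, and let $j$ attain the maximum in (3.4). Then
$$n\le n^{1+3/j}\le B^2j^{2-L}/\Lambda^{C_1}.$$
We interpolate using only the first $j$ coordinates, so the rank is at most $j$.

- If $j\ge C_0\log^3n$, Lemma A.5 in dimension $j$ and (3.3) bound the squared size by $Cj^{L-2}n\Lambda^6\le B^2$.
- Otherwise, Lemma A.4 and (3.3) bound it by $Cj^{L+1}n^{1+3/j}\Lambda^4\le Cj^3\Lambda^{4-C_1}B^2\le B^2$. ∎

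### A.3 Proof of Theorem 4.2

We use random targets $f_\xi=\sum_{i\le m}\xi_i\chi_i$, where $\xi\sim\mathcal N(0,I_m)$ and $m\ge2n$. The labels are $n$ linear functions of $\xi$. So, given the sample, $\xi$ is Gaussian and its covariance $\Gamma$ is an orthogonal projection of rank at least $m/2$. The value $f_\xi(x)$ then has standard deviation $|\Gamma\chi(x)|$, where $\chi=(\chi_i)_{i\le m}$.

Suppose that, for every such $\Gamma$,
$$\mathbb P_x\big(|\Gamma\chi(x)|\ge c\big)\ge c_r.\tag{A.9}$$
Then every learning rule has average risk at least some $\varepsilon_r>0$. Suppose also that $f_\xi$ has rank at most $r$ and expected weight at most $\varepsilon_rV/2$. By Markov's inequality, $f_\xi\notin\mathcal G_r(V)$ with probability at most $\varepsilon_r/2$. Since $\mathcal L\le1$, the worst-case expected risk over $\mathcal G_r(V)$ is then at least $\varepsilon_r/2$.

It remains to construct two such priors, one with $m=d$ and one with $m\ge c_rV^{2r/(r+3)}$.

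*The term $d$.* Take $m=d$ and $\chi(x)=x/\sqrt d$. The function $f_\xi$ is linear, so it has rank one and expected weight at most $2$. The variable $|\Gamma x|^2$ is chi-squared with at least $d/2$ degrees of freedom, which gives (A.9).

*The term $V^{2r/(r+3)}$.* Let $z$ denote the first $r$ coordinates of $x$, and let $M\ge1$. Let $z_1,\dots,z_m$ be the points of $(A/M)\mathbb Z^r$ in the unit ball, and put
$$\chi_i^0(z)=\frac1M\int_M^{2M}e^{-s^2|z-z_i|^2/2}\,ds.$$
On the ball $D_i=\{|z-z_i|\le1/M\}$ we have $\chi_i^0\ge e^{-2}$. Choose $A\ge3$, depending only on $r$, so that $\sum_{k\ne i}\chi_k^0\le e^{-2}/8$ on $D_i$. Then $c_rM^r\le m\le C_rM^r$.

Apply Lemma A.3 with $R=2$ and
$$F(u,s)=M^{-1}\,\mathbf 1_{[M,2M]}(s)\sum_i\xi_ie^{-\mathrm isu^\top z_i}.$$
This represents $\sum_i\xi_i\chi_i^0$ by a measure that is linear in $\xi$, and $\mathbb E_\xi\,\mathcal E(F)\le7mM^3$. Round the parameters $(w,b)$ to a fixed, sufficiently fine finite grid. Rounding preserves linearity and does not increase the total variation. We obtain finite networks $\chi_i$ such that $\sum_i|\chi_i-\chi_i^0|\le e^{-2}/8$ on $\{|z|\le2\}$, and $f_\xi$ has expected weight at most $C_rM^{(r+3)/2}$.

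Since $\operatorname{Tr}\Gamma\ge m/2$ and $\Gamma_{ii}\le1$, at least $m/3$ indices satisfy $|\Gamma e_i|\ge1/2$. For such an index and $z\in D_i$,
$$|\Gamma\chi(z)|\ge\frac{e^{-2}}2-\frac{e^{-2}}8-\frac{e^{-2}}8=\frac{e^{-2}}4.$$
These balls are disjoint and have total Gaussian measure at least $c_r$, which proves (A.9). Finally, take $M=(c_rV)^{2/(r+3)}$ with $c_r$ small enough that the weight condition holds. Then $M\ge1$ for $V\ge1/c_r$, and $m$ is of order $V^{2r/(r+3)}$. ∎
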